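# Integrality gaps of the covering formulation for linear threshold influence maximization on acyclic networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the stochastic maximal covering location problem (SMCLP) formulation of the influence maximization problem under the linear threshold model. Chen, Chen, Dai, Yuan, and Zhang proved that its linear programming (LP) relaxation is tight on one-way bipartite networks, that is, on acyclic networks of depth one. We determine how much of this guarantee survives on acyclic networks of depth $d$, measured by the worst-case ratio of the optimal value to the LP bound. At depth two, the ratio is $8/9$. If the set of scenarios is arbitrary, as in their result, the ratio is
$$1-\frac1e+\left(\frac{2\sqrt2}{3e}+o(1)\right)d^{-1/2}\qquad(d\to\infty).$$
If all scenarios are present with their true probabilities, the ratio is $1-1/e+\Theta(d^{-1/3})$. In both settings we construct worst-case networks and give a matching rounding argument. The classical bound for maximum coverage gives only $1-1/e+\Omega(d^{-1})$.

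**Mathematics Subject Classification** 90C10 · 90C15 · 90C27

## 1 Introduction

In the *influence maximization problem* (IMP), we are given a network with node set $V$, a random propagation rule, and an integer budget $K\ge1$. If $\sigma(S)$ denotes the expected number of nodes eventually activated by the seed set $S$, the problem is
$$\max_{S\subseteq V,\ |S|\le K}\sigma(S).$$
A successful exact approach represents the propagation by scenarios and solves the resulting *stochastic maximal covering location problem* (SMCLP) by branch-and-cut. The search is pruned with the linear programming (LP) relaxation of the SMCLP. It is therefore natural to ask which features of a network keep the LP bound close to the optimal value.

### 1.1 Literature review

Kempe et al. [7] formulated the IMP under the *independent cascade model* and the *linear threshold model* (LTM), and represented both by random live-arc graphs. Güney et al. [6] solved the SMCLP formulation by Benders decomposition. Chen et al. [5] accelerated this algorithm with two presolving methods, which aggregate strongly connected nodes and isomorphic nodes. From the presolved formulation they deduced that, under the LTM, the LP relaxation is tight on every one-way bipartite network and for every finite set of scenarios [5, Proposition 4.3]. On general acyclic networks, Liu and Tao [8] showed that the IMP under the LTM is APX-hard.

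The closest quantitative results concern maximum coverage. Ageev and Sviridenko [1] proved that the optimal value is at least $1-(1-1/k)^k$ times the LP bound if each element can be covered by at most $k$ candidates. This is tight in general. For LTM networks of depth $d$, it gives a ratio of $1-1/e+\Omega(1/d)$, and we know of no better earlier bound for large $d$. Caskurlu et al. [4] showed that the exact ratio for covering the edges of a bipartite graph is $8/9$.

For the problem of covering *all* edges of a $d$-partite hypergraph with few vertices, Lovász [9] bounded the integrality gap by $d/2$, using one rounding threshold per part. Aharoni et al. [2] gave matching examples, whose vertices are indexed by a part and a level. We borrow both of these ideas.

### 1.2 Contributions and outline

We study the worst-case ratio of the optimal value to the LP bound for acyclic networks of depth at most $d$ under the LTM. Our results are as follows.

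- Tightness already fails on out-trees of depth two. The ratio at depth two is exactly $8/9$ (Proposition 3.1). This transfers the constant of [4] to the IMP.
- For arbitrary sets of scenarios, the ratio exceeds $1-1/e$ by $\bigl(2\sqrt2/(3e)+o(1)\bigr)d^{-1/2}$ (Theorem 4.4). The proof gives the same formula for maximum coverage in $d$-partite hypergraphs.
- For the full set of scenarios with their true probabilities, the excess is $\Theta(d^{-1/3})$ (Theorem 4.3). The change of exponent comes from the Markov property of the LTM, which we exploit through a martingale inequality.

Section 2 fixes the model and the notation. Section 3 constructs the worst-case networks, and Section 4 proves the matching guarantees. Section 5 concludes.

## 2 Propagation model and problem formulation

Throughout, the network $G=(V,A)$ is acyclic. Its *depth* is the largest number of arcs on a directed path. If the depth is at most $d$, we partition $V$ into layers $V_0,\dots,V_d$ according to the length of a longest path ending at each node. A directed path meets each layer at most once.

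In the LTM, the arcs have weights $b_{ij}\ge0$ with $\sum_i b_{ij}\le1$ for each $j$. Independently, each node $j$ selects at most one incoming arc to be live, choosing $(i,j)$ with probability $b_{ij}$. A node is activated if it can be reached from a seed along live arcs [7].

Let $\Omega$ be a finite set of scenarios. Scenario $\omega$ has a live-arc graph $G^\omega$ and a probability $p^\omega$. Write $R(G^\omega,i)$ for the set of nodes that reach $i$ in $G^\omega$, including $i$. The SMCLP formulation is
$$
\max\Big\{\sum_{\omega\in\Omega}p^\omega\sum_{i\in V}z_i^\omega:\ z_i^\omega\le\sum_{j\in R(G^\omega,i)}y_j\ \ \forall\,\omega,i;\quad \sum_{j\in V}y_j\le K;\quad y,z\text{ binary}\Big\}.\tag{1}
$$

Draw $i$ uniformly from $V$, draw $\omega$ independently with probability $p^\omega$, and put $W=R(G^\omega,i)$. For $x\in[0,1]^V$, write $x(W)=\sum_{v\in W}x_v$ and $|x|=x(V)$. After division by $|V|$, the optimal values of (1) and its LP relaxation are
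$$
\mathrm{OPT}=\max_{|S|\le K}\mathbb P(W\cap S\neq\varnothing),\qquad
\mathrm{LP}=\max_{y\in[0,1]^V,\ |y|\le K}\mathbb E\min\{1,y(W)\}.\tag{2}
$$
The presolving methods of [5] merge equal sets $W$ and change neither value. All our results therefore apply to the presolved formulations as well.

We distinguish two worst-case ratios. Each is an infimum of $\mathrm{OPT}/\mathrm{LP}$ over all weighted networks of depth at most $d$ and all budgets.

- In $\rho_d$, the set $\Omega$ consists of all live-arc graphs with their true probabilities.
- In $\hat\rho_d$, the set $\Omega$ is any finite family of live-arc graphs with any probabilities. This covers every possible outcome of Monte-Carlo sampling.

Clearly $\hat\rho_d\le\rho_d$, and [5, Proposition 4.3] says that $\hat\rho_1=\rho_1=1$. On a fixed network, the two values for an independent sample converge almost surely to those for the full set of scenarios. Thus $\rho_d$ also describes the limit of large samples.

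In both settings, $W$ is the node set of a directed path, so it meets each layer at most once. In the first setting, $W$ is moreover the trace of a Markov chain. The chain starts at a uniform node, moves from $j$ to $i$ with probability $b_{ij}$, and stops with the remaining probability.

## 3 Worst-case networks

### 3.1 Networks of depth two

We start with a small example. A root has arcs of weight $1/2$ to three middle nodes. Each middle node has arcs of weight $1$ to $N$ leaves of its own. Let $K=2$.

Two middle nodes activate $2N+O(1)$ nodes in expectation, as do the root and one middle node. No pair does better than $2N+O(1)$. In the LP relaxation, put $y=1/2$ on the root and on each middle node. Every leaf then contributes $3/4$, for a total of $9N/4$. Letting $N\to\infty$ gives $\rho_2\le8/9$. No network of this depth is worse.

**Proposition 3.1.** $\rho_2=\hat\rho_2=8/9$.

*Proof.* See Appendix A. ∎

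The device of adding many leaves works in general.

**Lemma 3.2.** *Let $U$ be a disjoint union of finite sets $U_1,\dots,U_d$. Let $W'$ be a random subset of $U$ that meets each $U_i$ at most once and is nonempty with positive probability. Define $\mathrm{OPT}'$ and $\mathrm{LP}'$ by (2), with $U,W'$ in place of $V,W$. Then $\hat\rho_d\le\mathrm{OPT}'/\mathrm{LP}'$. If the elements of $W'$, listed in decreasing order of their parts, form a Markov chain with stopping, then also $\rho_d\le\mathrm{OPT}'/\mathrm{LP}'$.*

*Proof.* Include all arcs from $U_i$ to $U_j$ for $i<j$, and all arcs from $U$ to $N$ new sinks. The depth is at most $d$.

For the first claim, take positive weights whose sum at each node is below one. For each value of $W'$, take a scenario with the same probability. Its live arcs form the path through $W'$ and join the last node of that path to every sink. For the second claim, use the transition probabilities as weights inside $U$, and the initial distribution as weights into each sink.

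In either case, the reachability set of each sink meets $U$ in a set distributed as $W'$. The optimal value of (1) is at most $N\cdot\mathrm{OPT}'+|U|+K$, and its LP bound is at least $N\cdot\mathrm{LP}'$. Let $N\to\infty$. ∎

### 3.2 The full set of scenarios

**Proposition 3.3.** *For every $d\ge1$, we have $\rho_d\le1-1/e+d^{-1/3}$.*

*Proof.* Put $\xi=d^{-1/3}$. We may assume $\xi<1/e$, since $\rho_d\le1$. Let $K=\lceil d^{1/3}\rceil$ and $p=1/K$. Take $U_i=\{i\}$, and include each node in $W'$ independently with probability $p$. This is a Markov chain that moves from $j$ to $i<j$ with probability $p(1-p)^{j-i-1}$.

All seed sets of size $K$ have the same value, so
$$\mathrm{OPT}'=1-(1-1/K)^K\le1-(1-1/K)/e\le1-1/e+\xi/e.$$
Set $y_i=K/d$ for all $i$. Then $y(W')$ has mean $1$ and variance $(K-1)/d\le\xi^2$. Hence
$$\mathrm{LP}'\ge1-\tfrac12\mathbb E|y(W')-1|\ge1-\xi/2.$$
Since $(1-1/e+\xi)(1-\xi/2)\ge1-1/e+\xi/2$, Lemma 3.2 gives the claim. ∎

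### 3.3 Arbitrary sets of scenarios

In the last example, the LP bound suffers from the fluctuation of $y(W')$. Without the Markov property, we can make $y(W')$ exactly one. We use several levels of fractional values. We also perturb the number of nodes taken from each level, which penalizes seed sets that favor some of the levels.

**Proposition 3.4.** *As $d\to\infty$, we have $\hat\rho_d\le1-1/e+\bigl(2\sqrt2/(3e)+o(1)\bigr)d^{-1/2}$.*

*Proof.* Fix an integer $J\ge2$. Implied constants may depend on $J$. Put
$$s=J(J+1)/2,\qquad \nu=\big\lceil\sqrt{d/s}\,\big\rceil,\qquad q=\nu s,\qquad t=\lceil d^{1/3}\rceil,\qquad K=ds.$$
Each part $U_i$ consists of classes $U_{i1},\dots,U_{iJ}$ of $q$ nodes each. Generate $W'$ as follows.

1. Choose $(n_1,\dots,n_J)$ uniformly among the vectors $(\nu,\dots,\nu)\pm t(j\mathbf e_1-\mathbf e_j)$, $2\le j\le J$, where $\mathbf e_j$ is the $j$-th unit vector. Create $n_j$ slots of each level $j$.
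2. Assign the slots to distinct parts, uniformly at random.
3. For a slot of level $j$ assigned to part $i$, put a uniform node of $U_{ij}$ into $W'$.

This is well defined for large $d$. Set $y=j/q$ on $U_{ij}$. Then $|y|=K$, and $y(W')=\sum_jjn_j/q=1$ always. Thus $\mathrm{LP}'=1$.

Let $S$ be an optimal seed set with $|S|=K$. Put $x_{ij}=|S\cap U_{ij}|/q$ and $\bar x_j=\frac1d\sum_ix_{ij}$, so that $\sum_j\bar x_j=1/\nu$. Condition on $(n_1,\dots,n_J)$ and define
$$\lambda=\sum_jn_j\bar x_j=1+o(1),\qquad \Delta=\sum_jn_j\bar x_j^2+\sum_i\Big(\frac1d\sum_jn_jx_{ij}\Big)^2=O(d^{-1/2}).$$
We claim that
$$\mathbb P(W'\cap S=\varnothing\mid n_1,\dots,n_J)=e^{-\lambda}(1-\Delta/2)+O(1/d).\tag{3}$$

Form a matrix with one row per slot and one column per part. A row of level $j$ has entry $x_{ij}/d$ in column $i$. The entries sum to $\lambda$, and all row and column sums are $O(d^{-1/2})$. Say that two cells *conflict* if they share a row or a column. The weight of a tuple of cells is the product of its entries.

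The conflicting ordered pairs have total weight $\Delta+O(1/d)$. The $k$-tuples in which two specified pairs of positions both conflict have total weight $O(2^k/d)$. By the Bonferroni inequalities, the conflict-free $k$-tuples have total weight
$$w_k=\lambda^k-\binom k2\lambda^{k-2}\Delta+O(k^42^k/d).$$
If $k$ is at most the number of slots, which is $O(\sqrt d)$, the $k$-th factorial moment of $|W'\cap S|$ is
$$\frac{d^k}{d(d-1)\cdots(d-k+1)}\,w_k=\bigl(1+O(k^2/d)\bigr)w_k.$$
For larger $k$, both the moment and $w_k$ vanish. Summing these moments with coefficients $(-1)^k/k!$ proves (3).

We now average over step 1. We have
$$\mathbb E e^{-\lambda}=\frac1{e(J-1)}\sum_{j=2}^J\cosh\bigl(t(j\bar x_1-\bar x_j)\bigr)\ge\frac1e.\tag{4}$$
On the other hand, $1-\mathrm{OPT}'\le1/e$ by the bound of [1] quoted in Section 1.1. Thus (3) and (4) give $t^2(j\bar x_1-\bar x_j)^2=O(d^{-1/2})$, so $j\bar x_1-\bar x_j=O(d^{-7/12})$. Together with $\sum_j\bar x_j=1/\nu$, this yields $\bar x_j=j/q+o(d^{-1/2})$.

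Next, note that $\frac1d\sum_ix_{ij}x_{ij'}\le\min\{\bar x_j,\bar x_{j'}\}$ and
$$\sum_{j,j'}\min\{j,j'\}=\sum_jj^2=\frac{s(2J+1)}3.$$
Since $n_j=(1+o(1))\nu$, every outcome of step 1 satisfies
$$\Delta\le\frac{2J+1}3\Big(\frac1{\nu s}+\frac\nu d\Big)+o(d^{-1/2})=\Big(\frac{2(2J+1)}{3\sqrt s}+o(1)\Big)d^{-1/2}.$$
By (3) and (4),
$$\mathrm{OPT}'\le1-\frac1e+\Big(\frac{2J+1}{3e\sqrt s}+o(1)\Big)d^{-1/2}.$$
Apply Lemma 3.2, and observe that $(2J+1)/\sqrt s\to2\sqrt2$ as $J\to\infty$. ∎

All probabilities in this example are rational, so its scenarios can be made equiprobable by repetition.

## 4 Theoretical analysis

We now show that Proposition 3.3 has the right exponent and Proposition 3.4 the right constant.

### 4.1 Two rounding lemmas

For $x\in[0,1]^V$, let $\mu_W(x)=\prod_{v\in W}(1-x_v)$. This is the probability that independent rounding of $x$ misses $W$. The function $s\mapsto\mu_W(sx)$ is convex on $[0,1]$, so
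$$1-\mu_W(sx)\ge s\bigl(1-\mu_W(x)\bigr),\qquad0\le s\le1.\tag{5}$$

**Lemma 4.1.** *If $x\in[0,1]^V$ and $|x|\le(1+\eta)K$ for some $\eta\ge0$, then $\mathrm{OPT}\ge(1-\eta)\,\mathbb E[1-\mu_W(x)]$.*

*Proof.* For $\eta=0$, this is the pipage rounding theorem for maximum coverage [1]. In general, apply that case to $x/(1+\eta)$ and use (5). ∎

We apply the lemma to random vectors $x$ that are independent of $W$ and always satisfy the size bound. The next lemma produces such vectors by sampling with probability proportional to size.

**Lemma 4.2.** *Let $T\ge1$ and $0<\eta\le1$, and put $m=2T+\log_2(2T/\eta)+2$. Let $t\mapsto x^t\in[0,1]^V$ be a step function on $[0,T]$ with $\int_0^T|x^t|\,dt\le K$. There is a random $x\in[0,1]^V$, supported on the union of the supports of the $x^t$, such that*

(i) *$|x|\le\int_0^T|x^t|\,dt+\eta K$ always;*

(ii) *for every fixed $W\subseteq V$,*
$$\mathbb E\,\mu_W(x)\le\exp\Big(-H-\frac{H^2}{2m}\Big),\qquad\text{where } H=\int_0^T\bigl(1-\mu_W(x^t)\bigr)dt.$$

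*Proof.* Put $k(t)=|x^t|+\eta K/T$. We first partition $[0,T]$ into at most $m$ groups $\Gamma$ such that
$$k_\Gamma:=\int_\Gamma k(u)\,du\le k(t)\qquad\text{for all }t\in\Gamma.$$
The points with $k(t)\ge2K$ form one group. The other points fall into at most $\log_2(2T/\eta)+1$ classes, on each of which $k$ varies by a factor of at most two. Cut each class into as few pieces of measure at most $1/2$ as possible. This gives the required partition. Groups of measure zero are discarded.

Independently for each group, draw $t\in\Gamma$ with density $k(t)/k_\Gamma$, and set $x^\Gamma=(k_\Gamma/k(t))\,x^t$. Then $x^\Gamma\in[0,1]^V$ and $|x^\Gamma|\le k_\Gamma$. By (5),
$$\mathbb E\,\mu_W(x^\Gamma)\le1-H_\Gamma\le e^{-H_\Gamma-H_\Gamma^2/2},\qquad\text{where } H_\Gamma=\int_\Gamma\bigl(1-\mu_W(x^t)\bigr)dt.$$
Define $x_v=1-\prod_\Gamma(1-x_v^\Gamma)$. Then $|x|\le\sum_\Gamma k_\Gamma$, which is (i). Moreover, $\mu_W(x)=\prod_\Gamma\mu_W(x^\Gamma)$ and $\sum_\Gamma H_\Gamma^2\ge H^2/m$, which gives (ii). ∎

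One use of this lemma recurs, and we call it *rounding by layers*. Suppose $y_v\le\theta$ on a set $Z$ of nodes. For each layer meeting $Z$, let $x^t$ be the restriction of $y/\theta$ to the nodes of $Z$ in that layer, during an interval of length $\theta$. Let $x^t=0$ for any remaining time. Then $\int|x^t|\,dt=y(Z)$. Since $W$ meets each layer at most once, $H=y(W\cap Z)$.

### 4.2 The full set of scenarios

The idea is as follows. If the ratio is at most $1-1/e+\varepsilon$, then $y(W)$ is typically within $O(\varepsilon)$ of one on the paths that matter. By the Markov property, each node then nearly determines how much of $y(W)$ lies ahead of it. This lets us round the nodes with $y_v\gg\varepsilon^2$ almost without loss, so they cannot carry much of $y(W)$. On the other nodes, rounding by layers gains about $1/(d\varepsilon^2)$. Hence $\varepsilon$ is at least of order $d^{-1/3}$.

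We need Burkholder's inequality [3, Theorem 3.1]. For a martingale $f_1,\dots,f_N$ and $a>0$, it states that
$$\mathbb P(Q>a)\le\frac{3\,\mathbb E|f_N|}{a},\qquad\text{where } Q^2=f_1^2+\sum_{i<N}(f_{i+1}-f_i)^2.\tag{6}$$

**Theorem 4.3.** *For every $d\ge1$,*
$$2^{-64}(d+1)^{-1/3}\le\rho_d-(1-1/e)\le d^{-1/3}.$$

*Proof.* The upper bound is Proposition 3.3. For the lower bound, put
$$\ell=d+1,\qquad\eta=2^{-16},\qquad\theta=\ell^{-2/3},\qquad\varepsilon=\eta^4\sqrt\theta.$$
Let $y$ be an optimal LP solution, and write $L=\mathrm{LP}$ and $Y=y(W)$. Suppose for a contradiction that $\mathrm{OPT}\le(1-1/e+\varepsilon)L$.

*Step 1: concentration of $Y$.* Let $\psi(Y)=\min\{Y,|Y-1|,1\}$. For all $Y\ge0$,
$$1-e^{-Y}-(1-1/e)\min\{1,Y\}\ge\psi(Y)/7.\tag{7}$$
Indeed, the left side vanishes at $0$ and $1$, is concave on $[0,1]$, and is concave and increasing on $[1,\infty)$. It therefore suffices to check $Y=1/2$ and $Y=2$.

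Lemma 4.1 gives $\mathrm{OPT}\ge\mathbb E[1-e^{-Y}]$, so $\mathbb E\psi(Y)\le7\varepsilon L$. If $|Y-1|>\eta$, then $\min\{1,Y\}\le\psi(Y)/\eta$. Hence
$$\mathbb P(|Y-1|\le\eta)\ge L-\mathbb E\psi(Y)/\eta\ge(1-7\eta^3)L.\tag{8}$$

*Step 2: a martingale.* Let $v_1,v_2,\dots$ be the chain that traces $W$. After it stops, continue it with a dummy node of value $y=0$, up to index $\ell+1$. For a node $v$, let $Y^v$ be the total $y$-value of the nodes visited strictly after $v$ by a chain started at $v$. Define
$$\varphi(v)=-\ln\mathbb Ee^{-Y^v}\ge0,$$
with $\varphi=0$ at the dummy node. Put $Y_k=y_{v_1}+\dots+y_{v_k}$. By the Markov property,
$$M_k:=\mathbb E[e^{-Y}\mid v_1,\dots,v_k]=e^{-Y_k-\varphi(v_k)}.$$

Call $v$ *large* if $y_v>\theta$ and *small* otherwise. Let $k_1<k_2<\cdots$ be the indices $k$ at which $v_k$ is large and $Y_k\ge\eta$. Set $k_i=\ell+1$ if there are fewer than $i$ such indices. These are bounded stopping times, so
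$$f_i=\mathbf 1\{k_1\le\ell\}\,(M_{k_i}-1/e),\qquad1\le i\le\ell+1,$$
is a martingale. Since $k_1\le\ell$ implies $Y\ge\eta$,
$$\mathbb E|f_{\ell+1}|\le\mathbb E\bigl[\mathbf 1\{Y\ge\eta\}\min\{|Y-1|,1\}\bigr]\le\mathbb E\psi(Y)/\eta\le7\eta^3\sqrt\theta\,L.$$
By (6), $\mathbb P(Q>\eta\sqrt\theta)\le21\eta^2L$. Call $W$ *good* if $|Y-1|\le\eta$ and $Q\le\eta\sqrt\theta$. With (8), we obtain
$$\mathbb P(W\text{ is good})\ge(1-\eta)L.\tag{9}$$

*Step 3: nearly disjoint intervals.* Give each large node $v$ the interval $I_v=[\varphi(v),\varphi(v)+y_v]$. Let $B$ be the total $y$-value of the large nodes of $W$. We claim that, for good $W$,
$$\operatorname{meas}\Big([0,2]\cap\bigcup_{v\in W\text{ large}}I_v\Big)\ge B-7\eta.\tag{10}$$

Let $r$ be the number of $i$ with $k_i\le\ell$. The large nodes other than $v_{k_1},\dots,v_{k_r}$ have total value less than $\eta$, so we may assume $r\ge1$. Since $r\le2/\theta$, the Cauchy–Schwarz inequality gives
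$$|f_1|+\sum_{i<r}|f_{i+1}-f_i|\le\sqrt r\,Q\le2\eta.$$
Thus $M_{k_i}\ge1/3$ for all $i\le r$, and $\sum_{i<r}|\ln M_{k_{i+1}}-\ln M_{k_i}|\le6\eta$. The interval of $v_{k_i}$ is
$$[a_i,a_i']:=[-\ln M_{k_i}-Y_{k_i},\ -\ln M_{k_i}-Y_{k_i-1}]\subseteq[0,2].$$
Because $Y_{k_{i+1}-1}\ge Y_{k_i}$, it follows that $\sum_{i<r}(a'_{i+1}-a_i)_+\le6\eta$.

Suppose that $t$ is interior to the $i$-th and $j$-th intervals, where $i<j$. The largest $u\in\{i,\dots,j-1\}$ with $a_u<t$ satisfies $t\in(a_u,a'_{u+1})$. Consequently, a point interior to $n$ of the intervals $[a_i,a_i']$ lies in at least $n-1$ of the intervals $(a_u,a'_{u+1})$. Integrating over $t$ shows that the measure of the union of the $[a_i,a_i']$ is at least the sum of their lengths minus $6\eta$. This proves (10).

*Step 4: rounding.* By (9), at least one of the following cases occurs.

*Case (a): $\mathbb P(W\text{ is good and }B\ge1/2)\ge L/3$.* Apply Lemma 4.2 with $T=2$ and parameter $\eta$, so that $m=24$. Take $x^t$ to be the indicator vector of the large nodes $v$ with $t\in I_v$. Keep $x_v=y_v$ on the small nodes. Then $|x|\le(1+\eta)K$.

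For good $W$, inequality (10) gives $H\ge B-7\eta$, and therefore
$$\mathbb E_x\,\mu_W(x)\le e^{-(Y-B)-H-H^2/48}\le e^{-1+8\eta-H^2/48}.$$
If also $B\ge1/2$, then $H\ge0.49$ and $H^2/48\ge0.005$. Lemma 4.1 and (9) yield
$$\frac{\mathrm{OPT}}L\ge(1-\eta)\Big[(1-\eta)(1-e^{-1+8\eta})+\frac{1-e^{-0.005}}{3e}\Big]>1-\frac1e+0.0005.$$

*Case (b): $\mathbb P(W\text{ is good and }B<1/2)\ge L/3$.* Round the small nodes by layers, with $T=\ell\theta=\ell^{1/3}$ and parameter $\eta/T$. Then $m=2T+2\log_2T+19\le24T$. Keep $x_v=y_v$ on the large nodes. For every $W$,
$$\mathbb E_x\,\mu_W(x)\le\exp\Big(-Y-\frac{(Y-B)^2}{48T}\Big).$$
If $W$ is good and $B<1/2$, then $Y\le1+\eta$ and $Y-B\ge0.49$. Lemma 4.1 and (7) yield
$$\frac{\mathrm{OPT}}L\ge\Big(1-\frac\eta T\Big)\Big[1-\frac1e+\frac{1-e^{-0.005/T}}{3e^{1+\eta}}\Big]>1-\frac1e+\frac{0.0005}{\ell^{1/3}}.$$

Both cases contradict the choice $\varepsilon=2^{-64}\ell^{-1/3}$. ∎

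### 4.3 Arbitrary sets of scenarios

Independent rounding improves on $1-1/e$ when the values $y_v$ are large, and rounding by layers does so when they are small. To reach the constant of Proposition 3.4, we must collect both gains on the same nodes. We cut the values into bands and assign different bands to different layers, in the manner of Latin hypercube sampling [10].

**Theorem 4.4.** *As $d\to\infty$,*
$$\hat\rho_d=1-\frac1e+\Big(\frac{2\sqrt2}{3e}+o(1)\Big)d^{-1/2}.$$

*Proof.* The upper bound is Proposition 3.4. For the lower bound, let $y$ be an optimal LP solution. Fix a large integer $C$ and put
$$\ell=d+1,\quad J=3C,\quad\delta=\frac1C,\quad\beta=\lceil C\sqrt\ell\,\rceil,\quad\eta=\frac1{\ln\ell},\quad h=\frac1{(1+\eta)\beta}.$$
Asymptotic notation refers to $\ell\to\infty$ with $C$ fixed, and is uniform over instances and over $W$. Call $v$ *small* if $y_v\le Jh$ and *large* otherwise. Note that $Jh=(3-o(1))/\sqrt\ell$.

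*Step 1: the rounding.* For small $v$, write
$$y_v=\sum_{j=1}^Jy_{vj},\qquad y_{vj}=\min\{h,(y_v-(j-1)h)_+\}.$$
Give band $j$ of layer $i$ the budget
$$k_{ij}=\frac K{\ell^2}+\sum_{v\in V_i\text{ small}}y_{vj}\ \in[K/\ell^2,\,2K].$$
The *type* of layer $i$ is the vector $(\lfloor\log_{1+\eta}k_{ij}\rfloor)_{j\le J}$. There are $O(\ln^{2J}\ell)$ types. Partition the layers of each type into *blocks* of $\beta$ layers, leaving fewer than $\beta$ over. We define $x$ on three disjoint sets of nodes.

- On large nodes, let $x_v=y_v$.
- Round the small nodes of the leftover layers by layers, with parameter $1/\ell$. Here we can take $T=O(\ln^{2J}\ell)$, so $m=o(\sqrt\ell)$.
- Treat the small nodes of each block independently, as follows. Put $p_{ij}=k_{ij}/\sum_{i'}k_{i'j}$, where $i,i'$ range over the block. Draw layers $i_1,\dots,i_J$ independently with $\mathbb P(i_j=i)=p_{ij}$, and condition on their being distinct. Set $x_v=y_{vj}/p_{i_jj}$ for the small nodes of layer $i_j$, and $x_v=0$ for the other small nodes of the block.

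The layers of a block have the same type, so $h\le p_{ij}\le(1+\eta)/\beta$. Hence $x\in[0,1]^V$. Band $j$ of a block uses a budget of at most $\sum_ik_{ij}$. Thus $|x|\le(1+(J+1)/\ell)K$ always.

*Step 2: one block.* Fix $W$ and a block. Let $a_{ij}=y_{vj}$ if $W$ has a small node $v$ in layer $i$ of the block, and $a_{ij}=0$ otherwise. Define
$$A_j=\sum_ia_{ij},\qquad a=\sum_jA_j,\qquad c=\sum_jA_j^2,\qquad r=\sum_i\sum_{j\ne j'}a_{ij}a_{ij'}.$$
Then $A_j\le1$ and $a^2/J\le c\le a^2$. If $a_{ij}>0$, all lower bands of that node equal $h$. Therefore
$$r=2\sum_j(j-1)hA_j=O(a/\beta).$$
Let $\pi$ be the expectation of $\prod(1-x_v)$ over the small nodes of $W$ in the block. We claim that, for some $\kappa=o(\ell^{-1/2})$ depending only on $C$ and $\ell$,
$$\pi\le e^{-s},\qquad\text{where } s=(1-\kappa)a+\frac{(1-\delta)c+r}2.\tag{11}$$

Before conditioning, the probability that $i_1,\dots,i_J$ are distinct is
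$$1-\binom J2\frac1\beta+O\Big(\frac\eta\beta+\frac1{\beta^2}\Big),$$
by the Bonferroni inequalities. The same estimate holds given the value of any one $i_j$. After conditioning, we therefore have $\mathbb P(i_j=i)\ge(1-\kappa)p_{ij}$ with $0\le\kappa=o(1/\beta)$. For $j\ne j'$, the probability that $i_j=i$ and $i_{j'}=i'$ is at most $(1+O(1/\beta))p_{ij}p_{i'j'}$, and it is zero if $i=i'$. Another application of the Bonferroni inequalities gives
$$\pi\le1-(1-\kappa)a+\frac{a^2-c-r}2+O(a^2/\beta).$$

Suppose first that $a\le\delta/(8J)$. For large $\ell$, we have $(1-\kappa)a\le s\le2a$. Using $e^{-s}\ge1-s+s^2/2-s^3/6$, we find
$$e^{-s}-\pi\ge\frac{\delta c}2-2a^3-O(a^2/\beta)\ge a^2\Big(\frac\delta{4J}-O(1/\beta)\Big)\ge0.$$
Suppose next that $a>\delta/(8J)$. Removing the conditioning gives
$$\pi\le\bigl(1+O(1/\beta)\bigr)\prod_j(1-A_j)\le e^{-a-c/2+O(1/\beta)}.$$
Now $\delta c$ is bounded below by a positive constant, while $r=O(1/\beta)$. So (11) holds for large $\ell$ in this case too.

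*Step 3: adding the gains.* Let $Y=y(W)$, and let $H$ be the total value of the small nodes of $W$ in leftover layers. Combine (11), Lemma 4.2, and the inequality $1-y_v\le e^{-y_v-y_v^2/2}$. This gives
$$\mathbb E_x\,\mu_W(x)\le e^{-(1-\kappa)Y-\Delta/2},$$
where
$$\Delta=\sum_{v\in W\text{ large}}y_v^2+\frac{H^2}m+\sum_{\text{blocks}}\sum_j\Big((1-\delta)A_j^2+2(j-1)hA_j\Big).$$

Put $\bar Y=\min\{1,Y\}$ and $\tau=\bar Y\sqrt{2/\ell}$. For large $\ell$ we have $2\tau\le Jh$, so $y_v^2\ge2\tau y_v$ for large $v$. Completing squares gives $H^2/m\ge2\tau H-m\tau^2$ and
$$(1-\delta)A_j^2+2(j-1)hA_j\ge2\tau A_j-\frac{(\tau-(j-1)h)_+^2}{1-\delta}.$$
There are at most $\ell/\beta$ blocks, and $\sum_j(\tau-(j-1)h)_+^2\le\tau^2+\tau^3/(3h)$. Hence
$$\Delta\ge2\tau Y-m\tau^2-\frac{\ell}{\beta(1-\delta)}\Big(\tau^2+\frac{\tau^3}{3h}\Big)\ge2\gamma\bar Y^2,$$
where
$$\gamma=\frac1{\sqrt\ell}\Big(\sqrt2-\frac{\sqrt2/3+1/C}{1-1/C}-o(1)\Big).$$

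For large $C$ and $\ell$, we have $0<\gamma\le1/2$, and then $u\mapsto1-e^{-u-\gamma u^2}$ is concave on $[0,1]$. It follows that
$$\mathbb E_x[1-\mu_W(x)]\ge(1-\kappa)\bigl(1-e^{-\bar Y-\gamma\bar Y^2}\bigr)\ge(1-\kappa)(1-e^{-1-\gamma})\,\bar Y.$$
Averaging over $W$ and applying Lemma 4.1, we obtain
$$\frac{\mathrm{OPT}}{\mathrm{LP}}\ge1-\frac1e+\frac\gamma e-o(\ell^{-1/2}).$$
As $\ell\to\infty$ and then $C\to\infty$, the quantity $\gamma\sqrt\ell$ tends to $2\sqrt2/3$. ∎

This proof uses only that $W$ meets each layer at most once. Together with the example of Proposition 3.4, it gives the same asymptotic ratio for covering a maximum weight of edges of a $d$-partite hypergraph with $K$ vertices.

## 5 Concluding remarks

The tightness theorem of Chen et al. [5] does not extend from depth one to depth two. On deeper acyclic networks, the worst-case ratio tends to $1-1/e$. The rate is $d^{-1/2}$ for arbitrary sets of scenarios and $d^{-1/3}$ for the true distribution. No presolving method that preserves the LP bound can improve these ratios, although additional valid inequalities may.

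We have not determined the leading constant in Theorem 4.3, and made no attempt to optimize the factor $2^{-64}$. Our guarantees also do not cover networks with directed cycles, where both the layering and the Markov property are lost. Finally, it would be interesting to know which exponent governs typical independent samples of moderate size.

## Appendix A. Proof of Proposition 3.1

In view of the example in Section 3.1, it remains to show that $\hat\rho_2\ge8/9$. We first reduce to two layers by the exchange argument of [5]. For completeness, we then prove the bipartite bound, which is due to [4].

Consider the LP relaxation of (1). A node of $V_0$ has no incoming arc, so raising its value by $\delta$ gains at least $\delta$. A node of $V_2$ has no outgoing arc, so lowering its value by $\delta$ loses at most $\delta$. Hence some optimal $y$ vanishes on $V_2$ or equals one on $V_0$. In either case, its fractional values lie in two layers, say $V'$ and $V''$.

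Draw $t$ uniformly from $(0,1)$. Select the nodes of $V'$ with $y_v>t$, the nodes of $V''$ with $y_v>1-t$, and all nodes with $y_v=1$. This set has expected size at most $K$, and it meets each $W$ with probability $\min\{1,y(W)\}$.

Write $g(S)=\mathbb P(W\cap S\ne\varnothing)$. We have shown that $\mathrm{LP}$ is at most the maximum of $\mathbb Eg(S)$ over random sets with $\mathbb E|S|\le K$. This maximum is a linear program with two constraints, so consider a basic optimal solution. If it uses only sets of size at most $K$, then $\mathrm{LP}\le\mathrm{OPT}$. Otherwise it uses two sets, with probabilities $\lambda,\lambda'>0$, such that
$$|S_1|<K<|S_2|,\qquad\lambda|S_1|+\lambda'|S_2|=K,\qquad\lambda+\lambda'=1.$$

Put $r=|S_1|/|S_2|$. One feasible choice is a uniform $K$-subset of $S_2$. Another is the union of $S_1$ with a uniform $(K-|S_1|)$-subset of $S_2$. Since $g$ is a coverage function, these give
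$$\mathrm{OPT}\ge(\lambda'+\lambda r)\,g(S_2),\qquad\mathrm{OPT}\ge(\lambda+\lambda'r)\,g(S_1)+\lambda'(1-r)\,g(S_2).$$
Let $D=(\lambda+\lambda'r)(\lambda'+\lambda r)$, and note that $D\ge\lambda\lambda'(1+r)^2$. Multiply the first inequality by $\lambda'r/D$ and the second by $\lambda/(\lambda+\lambda'r)$, and add. We obtain
$$\mathrm{LP}\le\lambda g(S_1)+\lambda'g(S_2)\le\Big(1+\frac{\lambda\lambda'r(1-r)}D\Big)\mathrm{OPT}\le\Big(1+\frac{r(1-r)}{(1+r)^2}\Big)\mathrm{OPT}\le\frac98\,\mathrm{OPT}.$$
The last inequality follows from $(1-3r)^2\ge0$. ∎
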